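\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\tpsi}{\tilde{\psi}}
\newcommand{\unpi}{\underline{\pi}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\ob}{\bar{b}}
\newcommand{\oD}{\bar{D}_0}
\newcommand{\Dexpl}{\mathcal{D}_{\mathrm{expl}}}

\title{A short proof of auto-exploration for tabular reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The auto-exploration theorem of Ju and Lan states that stochastic policy mirror descent, run on-policy along one trajectory, reaches an $\epsilon$-optimal last iterate with $\tilde O(\epsilon^{-2})$ samples, provided that one deterministic optimal policy mixes. We give a short, self-contained proof for the same algorithm and parameters. Without regularization, the three-point inequality for this method is an equality. Evaluating it at the final policy shows that the last iterate is about as good as the average iterate. This replaces the multi-epoch analysis of the original proof and sharpens both the error bound and the sample bound. The theorem is also stated for convex regularizers. We prove its sample bound for all of them and its last-iterate bound for affine ones. For general regularizers we show by example that the last-iterate bound is false, and we prove it for the average optimality gap instead.
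\end{abstract}

{\small\textbf{MSC subject classifications.} 90C40, 90C15, 60J10, 68T05}

\section{Introduction}
A discounted Markov decision process (MDP) describes a controller that moves among states, pays a cost for each action, and seeks to minimize its expected discounted cost~\cite{puterman}. In online reinforcement learning (RL), the transition probabilities are unknown and all data come from one trajectory that cannot be restarted. When this trajectory must follow the current policy, learning works against data collection. An improving policy nearly stops playing some actions, and it may then nearly stop reaching some states.

Li and Lan~\cite{lilan} showed that stochastic policy mirror descent (SPMD)~\cite{lan} handles the actions without forced exploration. Their $\tilde O(\epsilon^{-2})$ sample bound does not cover the last iterate, and it involves the mixing constants of the generated policies. The main theorem of Ju and Lan~\cite[Theorem~3.5]{julan} addresses both points. It assumes only that one deterministic optimal policy mixes, and it evaluates each policy up to a data-driven stopping time. With probability $1-\delta$, it asserts that the final policy $\pi_k$ satisfies
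\begin{equation}\label{eq:jl_gap}
V^{\pi_k}(s)-V^{*}(s)\le \epsilon\log(4k)\log\frac{2|\cS|\log(4k)}{\delta}\qquad\forall s\in\cS,
\end{equation}
and that the number of samples is $\tilde O(\Dexpl\cdot\epsilon^{-2})$, where $\Dexpl$ does not depend on the iterates.

The argument for~\eqref{eq:jl_gap} in~\cite{julan} adapts the last-iterate analysis of Jain, Nagaraj and Netrapalli~\cite{jain}. It splits the iterates into epochs of halving length and compares neighboring epochs through an exponential supermartingale with recursively defined weights. Several of its steps are imported from~\cite{jain,lilan}. We know of no other proof.

\subsection{Contributions and paper outline}
Our proof evaluates one three-point relation (Lemma~\ref{lem:three}) at three comparators.
\begin{enumerate}
\item The \emph{optimal policy} bounds the average gap and shows that optimal actions never become rare. This step follows~\cite{lilan}.
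\item A \emph{single action} bounds the total bias caused by not estimating rare actions.
\item The \emph{final policy} bounds the last gap by the average gap.
\end{enumerate}
One application of the Azuma--Hoeffding inequality controls the noise for all comparators at once, so all three steps are deterministic. The samples are then counted by a hitting-time argument. The right side of~\eqref{eq:jl_gap} improves to $\epsilon\sqrt{\log(8|\cS|/\delta)}$, and the exponent in $\Dexpl$ is halved. See Theorem~\ref{thm:main}.

The statement in~\cite{julan} needs one correction. It allows any convex Lipschitz regularizer $h$ for which the mixing assumption holds. We prove the whole statement when $h$ is affine, which includes the unregularized problem. For every other $h$ we prove the sample bound and the same accuracy for the average gap, but not~\eqref{eq:jl_gap}. No proof of~\eqref{eq:jl_gap} in that generality is possible: it fails for a one-state MDP in which $h$ is the maximum of two linear functions (Proposition~\ref{prop:counter}).

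Section~\ref{sec:basics} sets up SPMD and the three-point relation. Section~\ref{sec:auto} proves the theorem. Section~\ref{sec:counter} presents the counterexample, which the proof does not use, and Section~\ref{sec:conclusion} concludes.

\subsection{Other related works}
\noindent\textit{Lower bounds on regret}. The idea behind the third comparator comes from online learning. Gofer and Mansour~\cite{gofer} proved that follow-the-regularized-leader with a fixed regularizer has nonnegative regret on every sequence of linear losses. Guzm\'an, Mehta and Mortazavi~\cite{guzman} extended this by evaluating a regularized regret at the newest iterate. We combine this fact with the performance difference identity~\cite{kakade} and with a bound on the bias from rare actions.

\medskip
\noindent\textit{Last iterates in RL}. Evaluation errors are known to average out in value iteration with Kullback--Leibler regularization~\cite{azar,vieillard}. Recent last-iterate bounds under Markovian sampling concern other algorithms: off-policy and mixed-policy mirror descent with adaptive stepsizes~\cite{liwei}, and off-policy actor-critic~\cite{hamza}. The finite-horizon problem with a sampling oracle is studied in~\cite{barua}.

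\medskip
\noindent\textit{Implicit exploration}. Hu, Ji and Telgarsky~\cite{hu} control mixing times by keeping the iterates in a divergence ball around an optimal policy. The estimator, the Tsallis divergence, the induction in Proposition~\ref{prop:explore} and the block argument in Lemma~\ref{lem:hit} come from~\cite{lilan}. The stopping rule, the parameters, the modulus of strong convexity and the comparison of transition matrices come from~\cite{julan}. A related treatment of state exploration for Q-learning is in~\cite{nanda}.

\subsection{Notation}
We write $\log$ for the base-2 logarithm and $\ln$ for the natural one. The simplex over the actions is $\Delta$, and its vertices are $e_a$. For a policy $\pi$ and a function $Q$ of state-action pairs, $\pi(s):=\pi(\cdot|s)$ and $Q(s):=Q(s,\cdot)$. Inequalities between vectors or matrices are entrywise, and a scalar stands for a constant vector. Iteration indices start at $0$.

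\section{A three-point relation for stochastic policy mirror descent}\label{sec:basics}
We first recall the model and two standard computations. No probability estimates are needed here.

\subsection{Background on MDPs}
Consider an MDP $(\cS,\cA,P,c,\gamma)$ with finite $\cS$ and $\cA$, where $|\cA|\ge2$ and $\gamma\in[0,1)$. At each state, the regularizer $h(s,\cdot):\Delta\to\mathbb R$ is convex and $M_h$-Lipschitz in $\|\cdot\|_1$, and $c(s,a)+h(s,u)\in[0,1]$. We call $h$ \emph{affine} if every $h(s,\cdot)$ is affine. Put
\[
H:=(1-\gamma)^{-1},\qquad G^2:=H^2+M_h^2 .
\]
A policy $\pi$ pays $c^\pi(s,a):=c(s,a)+h(s,\pi(s))$ per step and has state transition matrix $P_\pi$. Its expected discounted costs from a state and from a state-action pair are $V^\pi$ and $Q^\pi$, with values in $[0,H]$. An optimal policy $\pi^*$ satisfies $V^*:=V^{\pi^*}\le V^\pi$ for all $\pi$. Since $(I-\gamma P_\pi)^{-1}=\sum_{i\ge0}\gamma^iP_\pi^i$, every vector $W$ and scalar $x$ satisfy
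\begin{equation}\label{eq:resolvent}
(I-\gamma P_\pi)W\le x\quad\Longrightarrow\quad W\le Hx .
\end{equation}

\subsection{The advantage function}
Let $\psi^{\pi'}(s,u):=\langle Q^{\pi'}(s),u-\pi'(s)\rangle+h(s,u)-h(s,\pi'(s))$, and let $\psi^{\pi'}(\cdot,\pi)$ be the vector with entries $\psi^{\pi'}(s,\pi(s))$. The first claim below is the performance difference identity~\cite{kakade}.

\begin{lemma}\label{lem:pdl}
For all policies $\pi$ and $\pi'$,
\begin{align}
\psi^{\pi'}(\cdot,\pi)&=(I-\gamma P_\pi)(V^\pi-V^{\pi'}),\label{eq:pdl}\\
\psi^{\pi'}(\cdot,\pi)-\psi^{\pi'}(\cdot,\pi^*)&\ge-\gamma P_{\pi^*}(V^{\pi'}-V^*).\label{eq:adv}
\end{align}
\end{lemma}
\begin{proof}
Let $(T_\pi V)(s):=\langle c^\pi(s),\pi(s)\rangle+\gamma(P_\pi V)(s)$. Then $\psi^{\pi'}(\cdot,\pi)=T_\pi V^{\pi'}-V^{\pi'}$ and $T_\pi V^{\pi'}=V^\pi+\gamma P_\pi(V^{\pi'}-V^\pi)$, which gives~\eqref{eq:pdl}. Bellman's optimality inequality gives $T_\pi V^{\pi'}\ge T_\pi V^*\ge V^*$. Subtracting $T_{\pi^*}V^{\pi'}=V^*+\gamma P_{\pi^*}(V^{\pi'}-V^*)$ yields~\eqref{eq:adv}.
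\end{proof}

\subsection{SPMD with the Tsallis divergence}
For $p\in(0,1)$, let $\omega(u):=-\frac1{p(1-p)}\sum_au_a^p$ and $D(v,u):=\omega(u)-\omega(v)-\langle\nabla\omega(v),u-v\rangle$. On the interior of $\Delta$, the Cauchy--Schwarz inequality gives $x^T\nabla^2\omega(u)x\ge\sum_ax_a^2/u_a\ge\|x\|_1^2$. Hence $D(v,u)\ge\frac12\|u-v\|_1^2$. At a vertex,
\begin{equation}\label{eq:vertex}
D(v,e_a)=\frac{v_a^{p-1}-1}{1-p}+\frac{\sum_{a'}v_{a'}^p-1}{p},
\end{equation}
and both terms are nonnegative. For uniform $v$ this equals $\oD:=\frac{|\cA|^{1-p}-1}{p(1-p)}$.

SPMD starts at the uniform policy $\pi_0$. Given an estimate $\tQ_t$ of $Q^{\pi_t}$ with entries in $[0,H]$ and a stepsize $\eta$, it sets, at every state,
\begin{align*}
\tpsi_t(s,u)&:=\langle\tQ_t(s),u-\pi_t(s)\rangle+h(s,u)-h(s,\pi_t(s)),\\
\pi_{t+1}(s)&:=\operatorname{argmin}_{u\in\Delta}\{\eta\tpsi_t(s,u)+D(\pi_t(s),u)\}.
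\end{align*}
All entries of $\pi_{t+1}$ are positive, because $\tpsi_t(s,\cdot)$ is Lipschitz while $\omega$ has inward slope $-\infty$ at the boundary of $\Delta$. This is the source of the equality case in the following form of the three-point lemma~\cite{chen}.

\begin{lemma}\label{lem:three}
There are numbers $R_t(s)\in[0,t\eta^2G^2]$ such that, for all $u\in\Delta$,
\begin{equation}\label{eq:three}
D(\pi_t(s),u)-D(\pi_0(s),u)\le\eta\sum_{j<t}\tpsi_j(s,u)+R_t(s).
\end{equation}
If $h$ is affine, then~\eqref{eq:three} is an equality.
\end{lemma}
\begin{proof}
Omit $s$. The optimality condition for $\pi_{j+1}$ is
\[
\eta\tpsi_j(u)-\eta\tpsi_j(\pi_{j+1})+\langle\nabla\omega(\pi_{j+1})-\nabla\omega(\pi_j),u-\pi_{j+1}\rangle\ge0\qquad\forall u\in\Delta .
\]
If $h$ is affine, the left side is a nonnegative affine function that vanishes at the interior point $\pi_{j+1}$, so it vanishes on $\Delta$. The inner product equals $D(\pi_j,u)-D(\pi_{j+1},u)-D(\pi_j,\pi_{j+1})$. Summing over $j<t$ gives~\eqref{eq:three} with $R_t=\sum_{j<t}r_j$, where $r_j:=-\eta\tpsi_j(\pi_{j+1})-D(\pi_j,\pi_{j+1})$. The objective of the update vanishes at $\pi_j$, so $r_j\ge0$. With $x=\|\pi_{j+1}-\pi_j\|_1$, we also have $r_j\le\eta(H+M_h)x-x^2/2\le\eta^2G^2$.
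\end{proof}

\section{Auto-exploration from three comparators}\label{sec:auto}
We now specify the method of~\cite{julan} and prove its guarantees.

\subsection{Review of the assumption and the method}\label{sec:method}
Say that $\pi$ \emph{mixes} with constants $C\ge1$ and $\rho\in(0,1)$ if $P_\pi$ has a stationary distribution $\nu>0$ with $\|P_\pi^i(s,\cdot)-\nu\|_1\le C\rho^{i+1}$ for all $s$ and all $i\ge1$. The following assumption is in force throughout this section.

\begin{assumption}\label{asmp}
Some deterministic optimal policy $\pi^*$ mixes, with constants $C^*,\rho^*$ and stationary distribution $\nu^*\ge\unu^*>0$.
\end{assumption}

Let $a^*(s)$ be the action of $\pi^*$, and let $\ob:=\lceil\log(C^*/\unu^*)/\log(1/\rho^*)\rceil$.\footnote{This is the definition in~\cite[Proposition~3.3]{julan}. Theorem~3.5 there refers to it but prints $8$ in place of $C^*$.} Given $\epsilon\in(0,H)$ and $\delta\in(0,1)$, the parameters are
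\begin{gather*}
p=\frac1{2+\log H},\qquad k=\Big\lceil\frac{200\oD G^2H^2}{\epsilon^2}\Big\rceil,\qquad\eta=\sqrt{\frac{\oD}{G^2k}},\qquad
\unpi=\frac{p^2}{100|\cA|H\log(2|\cS|k/\delta)},\\
\varsigma=\min\Big\{\frac{\epsilon}{36H},\ 2H\sqrt{\frac{2\log(2|\cS|k/\delta)}{k}}\Big\},\qquad n=\lceil\log_\gamma(\varsigma/H)\rceil\quad(n=1\text{ if }\gamma=0).
\end{gather*}
At iteration $t$, call a pair $z=(s,a)$ \emph{rare} if $\pi_t(a|s)<\unpi$. The method follows $\pi_t$ from the current state and observes pairs $z_0,z_1,\dots$. Let $\tau(z)$ be the time of the first visit to $z$. Sampling stops after $m_t:=n+\max_{z\text{ not rare}}\tau(z)$ steps, and the estimate is
\[
\tQ_t(z):=\sum_{i=\tau(z)}^{m_t-1}\gamma^{i-\tau(z)}c^{\pi_t}(z_i)\ \text{ if $z$ is not rare},\qquad\tQ_t(z):=H\ \text{ if $z$ is rare}.
\]
Since $\pi_t>0$ and $P_{\pi^*}$ is irreducible, so is $P_{\pi_t}$. Thus $m_t<\infty$ almost surely.

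We measure all errors in multiples of
\[
K:=2\oD\sqrt\ell,\qquad\text{where }\ell:=\log(8|\cS|/\delta)>3 .
\]
Because $p\le\frac12$, we have $\oD\ge p^{-1}\ln|\cA|\ge2\ln|\cA|>1$ and $|\cA|^{1-p}\ge\sqrt2$. It follows that $k\ge200$ and
\begin{equation}\label{eq:consts}
k\eta^2G^2=\oD,\qquad 14\le\frac{\eta k\epsilon}{H\oD}\le15,\qquad K\ge(2+\sqrt2)\oD\ge\frac{|\cA|^{1-p}}{p(1-p)} .
\end{equation}

\subsection{One noise bound for all comparators}
Split the error $\tQ_t-Q^{\pi_t}$ into $\beta_t+\zeta_t$, where the \emph{bias} $\beta_t$ is supported on the rare pairs and the \emph{noise} $\zeta_t$ on the others. Then $0\le\beta_t\le H$ and
\begin{equation}\label{eq:split}
\tpsi_t(s,u)=\psi^{\pi_t}(s,u)+\langle\beta_t(s),u-\pi_t(s)\rangle+\langle\zeta_t(s),u-\pi_t(s)\rangle .
\end{equation}
We use the maximal Azuma--Hoeffding inequality~\cite{mcdiarmid}: if each increment of a martingale with $M_0=0$ lies, given the past, in an interval of length $2H$, then $\Pr\{\max_{t\le k}|M_t|>x\}\le2e^{-x^2/(2kH^2)}$.

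\begin{lemma}\label{lem:noise}
The following event $\cE$ has probability at least $1-\delta/2$:
\[
\Big|\eta\sum_{j<t}\langle\zeta_j(s),u-\pi_j(s)\rangle\Big|\le K\qquad\forall t\le k,\ s\in\cS,\ u\in\Delta .
\]
\end{lemma}
\begin{proof}
The sum is affine in $u$, so it suffices to treat $u=e_a$. Let $\cF_j$ be the history before iteration $j$, and imagine following $\pi_j$ forever. By the strong Markov property, the infinite discounted cost from time $\tau(z)$ has conditional mean $Q^{\pi_j}(z)$. If $z$ is not rare, this cost exceeds $\tQ_j(z)$ by an amount between $0$ and $H\gamma^n\le\varsigma$. Hence $-\varsigma\le\mathbb E[\zeta_j|\cF_j]\le0$.

Given $\cF_j$, the term $\langle\zeta_j(s),e_a-\pi_j(s)\rangle$ therefore has mean in $[-\varsigma,\varsigma]$. It lies in an interval of length $2H$, since $0\le\tQ_j\le H$. By a union bound over $(s,a)$, with probability at least $1-\delta/2$ all the quantities in the statement are at most
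\[
\eta k\varsigma+\eta H\sqrt{2k\ln(4|\cS||\cA|/\delta)}\le\oD+\oD\sqrt\ell\le K .
\]
Here we used~\eqref{eq:consts} and $2\ln(4|\cS||\cA|/\delta)=2\ln|\cA|+(\ell-1)2\ln2\le\oD\ell$.
\end{proof}

Since $\cE$ covers every $u$, we may choose a comparator after seeing the whole run.

\subsection{Comparison with the optimal policy}
Define the cumulative gap $W_t:=\eta\sum_{j<t}(V^{\pi_j}-V^*)\ge0$.

\begin{proposition}\label{prop:explore}
On $\cE$, we have $W_t\le2HK$ and $\pi_t(a^*(s)|s)\ge\unpi$ for all $t\le k$ and $s\in\cS$.
\end{proposition}
\begin{proof}
By induction, suppose that no pair $(s,a^*(s))$ is rare before iteration $t$. Then the bias term in~\eqref{eq:split} is nonpositive at $u=\pi^*(s)$ for all $j<t$. Write $d_t(s):=D(\pi_t(s),\pi^*(s))$. By~\eqref{eq:three} and~\eqref{eq:pdl},
\[
d_t+(I-\gamma P_{\pi^*})W_t\le\oD+k\eta^2G^2+K\le2K .
\]
As $d_t\ge0$, \eqref{eq:resolvent} gives $W_t\le2HK$. In turn, $d_t\le2K+\gamma P_{\pi^*}W_t\le2HK$. Now~\eqref{eq:vertex} yields
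\[
\pi_t(a^*(s)|s)^{p-1}\le1+2(1-p)HK\le4H\sqrt\ell\,|\cA|^{1-p}/p .
\]
Raise this to the power $\frac1{1-p}\le2$. Since $H^{p/(1-p)}=H^{1/(1+\log H)}\le2$, we obtain $1/\pi_t(a^*(s)|s)\le32|\cA|H\ell/p^2\le1/\unpi$.
\end{proof}

\subsection{Comparison with single actions and with the final policy}
The equality case of Lemma~\ref{lem:three} now lets us pass to the last iterate.

\begin{proposition}\label{prop:last}
If $h$ is affine, then $\eta k(V^{\pi_k}-V^*)\le5HK$ on $\cE$.
\end{proposition}
\begin{proof}
Fix a state $s$ and omit it from the notation.

\smallskip
\noindent\textbf{Step 1: An action with much accumulated bias has little probability.}
Let $t<k$. Subtract the equality~\eqref{eq:three} at $u=e_{a^*}$ from the one at $u=e_a$. By~\eqref{eq:vertex},
\[
\frac{\pi_t(a)^{p-1}-\pi_t(a^*)^{p-1}}{1-p}=\eta\sum_{j<t}\big[\tpsi_j(e_a)-\tpsi_j(e_{a^*})\big]\ge-2HK+\eta\sum_{j<t}\beta_j(a)-2K .
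\]
The three terms on the right correspond to those in~\eqref{eq:split}. The first comes from~\eqref{eq:adv} and $W_t\le2HK$, the second from $\beta_j(a^*)=0$, and the third from $\cE$. Since $\eta\beta_t(a)\le\eta H\le K$, we get
\begin{equation}\label{eq:accum}
\eta\sum_{j\le t}\beta_j(a)\le\frac{\pi_t(a)^{p-1}}{1-p}+5HK .
\end{equation}
Recall that $\beta_t(a)=0$ unless $\pi_t(a)<\unpi$. For each level $x$, apply~\eqref{eq:accum} at the last $t<k$ with $\pi_t(a)>x$, if there is one. This gives
\[
\eta\sum_{t<k}\beta_t(a)\pi_t(a)=\int_0^{\unpi}\eta\!\!\sum_{t<k:\,\pi_t(a)>x}\!\!\beta_t(a)\,dx\le\int_0^{\unpi}\Big(\frac{x^{p-1}}{1-p}+5HK\Big)dx=\frac{\unpi^p}{p(1-p)}+5HK\unpi .
\]
Sum over $a$, and use $\unpi\le1/(5H|\cA|)$ and~\eqref{eq:consts}:
\begin{equation}\label{eq:bias}
\eta\sum_{t<k}\langle\beta_t,\pi_t\rangle\le\frac{|\cA|^{1-p}}{p(1-p)}+K\le2K .
\end{equation}

\noindent\textbf{Step 2: The regret against $\pi_k$ is nonnegative.}
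The equality~\eqref{eq:three} with $t=k$ and $u=\pi_k$ reads
\[
\eta\sum_{t<k}\tpsi_t(\pi_k)=-D(\pi_0,\pi_k)-R_k\le0 .
\]
By~\eqref{eq:split}, \eqref{eq:bias}, $\beta_t\ge0$ and $\cE$, it follows that $\eta\sum_{t<k}\psi^{\pi_t}(s,\pi_k(s))\le3K$. This holds at every state, so by~\eqref{eq:pdl},
\[
(I-\gamma P_{\pi_k})\big[\eta k(V^{\pi_k}-V^*)-W_k\big]\le3K .
\]
The claim follows from~\eqref{eq:resolvent} and $W_k\le2HK$.
\end{proof}

\subsection{From action exploration to hitting times}
It remains to count the samples. For a policy $\pi$, let
\[
\Gamma(\pi):=\min_{b\in\{0,1,2,\dots\}}\ \frac{b+1}{\min_{s,s'}P_\pi^b(s,s')} .
\]

\begin{lemma}\label{lem:hit}
Let $L:=\ln(2k|\cS||\cA|/\delta)$. With probability at least $1-\delta/2$, we have $m_t\le n+2L\,\Gamma(\pi_t)/\unpi$ for all $t<k$.
\end{lemma}
\begin{proof}
Condition on $\cF_t$, and write $\Gamma(\pi_t)=(b+1)/\mu$ with $P_{\pi_t}^b\ge\mu$. Cut the trajectory into blocks of $b+1$ pairs. Whatever happened before, a block ends in a given non-rare pair with probability at least $\mu\unpi$. The first $\lceil L/(\mu\unpi)\rceil\le2L/(\mu\unpi)$ blocks thus all miss this pair with probability at most $e^{-L}$. Take a union bound over pairs and iterations.
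\end{proof}

Suppose $\pi$ mixes with constants $C,\rho$ and stationary distribution $\nu\ge\unu>0$. Let $b=\lceil\log(C/\unu)/\log(1/\rho)\rceil$. Then $|P_\pi^b(s,s')-\nu(s')|\le\frac12C\rho^{b+1}\le\unu/2$; the case $b=0$ forces $|\cS|=1$ and is trivial. Hence
\begin{equation}\label{eq:gamma_mix}
P_\pi^b(s,\cdot)\ge\frac\nu2\qquad\text{and}\qquad\Gamma(\pi)\le\frac{2(b+1)}{\unu}\le\frac{4+2\ln(C/\unu)}{(1-\rho)\unu}.
\end{equation}
On $\cE$, Proposition~\ref{prop:explore} gives $P_{\pi_t}\ge\unpi P_{\pi^*}$. Applying~\eqref{eq:gamma_mix} to $\pi^*$, we conclude that
\begin{equation}\label{eq:gamma_opt}
P_{\pi_t}^{\ob}(s,\cdot)\ge\frac{\unpi^{\ob}}{2}\,\nu^*\qquad\text{and}\qquad\Gamma(\pi_t)\le\frac{2(\ob+1)}{\unpi^{\ob}\unu^*}.
\end{equation}

\subsection{Convergence and sample complexity}
We can now assemble the theorem. As in~\cite{julan}, $\tilde O$ hides constants and logarithmic factors, which may be raised to a power $O(\ob)$. We read $\log(1/\delta)$ as $1$ when $\delta>\frac12$. Define
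\[
N:=\frac{|\cA|^{2-p}G^2H^3[\log(1/\delta)]^2}{\epsilon^2},\qquad
\Dexpl(\delta):=\frac{\big(|\cA|H\log(1/\delta)\big)^{2\ob}}{(1-\rho^*)(\unu^*)^3}.
\]
When the iterates $\pi_t$ mix with constants $C_t,\rho_t$ and stationary distributions $\nu_t$, put $\bar\rho:=\max_{t<k}\rho_t$ and $\unu:=\min_{t<k}\min_s\nu_t(s)$.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,H)$ and $\delta\in(0,1)$, let Assumption~\ref{asmp} hold, and run the method of Section~\ref{sec:method}. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(a)] If $h$ is affine, and in particular if $h=0$, then $V^{\pi_k}-V^*\le\epsilon\sqrt{\log(8|\cS|/\delta)}$.
\item[(b)] For every $h$, we have $\frac1k\sum_{t<k}V^{\pi_t}-V^*\le\epsilon\sqrt{\log(8|\cS|/\delta)}$.
\item[(c)] For every $h$, the number of samples is at most
\begin{equation}\label{eq:samples}
k\Big(n+\frac{4(\ob+1)L}{\unpi^{\ob+1}\unu^*}\Big)=\tilde O\Big(N\cdot\frac{(|\cA|H\log(1/\delta))^{\ob}}{(1-\rho^*)\unu^*}\Big)\le\tilde O\big(N\cdot\Dexpl(\delta)\big).
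\end{equation}
\item[(d)] For every $h$, all iterates mix. For any valid mixing constants, the number of samples is also $\tilde O\big(N/[(1-\bar\rho)\unu]\big)$. The constants can be chosen with $C_t=4$ and $1/[(1-\bar\rho)\unu]=\tilde O(\Dexpl(\delta))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Work on the events of Lemmas~\ref{lem:noise} and~\ref{lem:hit}. By~\eqref{eq:consts}, $5HK/(\eta k)\le\epsilon\sqrt\ell$. So (a) follows from Proposition~\ref{prop:last}, and (b) follows from Proposition~\ref{prop:explore}.

The parameters satisfy $kL/\unpi=\tilde O(N)$. Since $n\le1+H\ln(H/\varsigma)$, also $kn=\tilde O(N)$. Thus Lemma~\ref{lem:hit} gives (c) when combined with~\eqref{eq:gamma_opt}, and it gives the sample bound in (d) when combined with~\eqref{eq:gamma_mix}.

The rest of (d) is Doeblin's bound~\cite[Chapter~16]{meyn}: if every row of $P^j$ dominates $\lambda$ times one fixed distribution, where $\lambda>0$, then $P$ has a unique stationary distribution $\nu$ and $\|P^i(s,\cdot)-\nu\|_1\le2(1-\lambda)^{\lfloor i/j\rfloor}$. By~\eqref{eq:gamma_opt}, it applies to $P_{\pi_t}$ with $j=\ob+1$ and $\lambda=\unpi^{\ob}/2\le\frac12$. Moreover, $\nu_t=\nu_tP_{\pi_t}^{\ob}\ge\lambda\nu^*$. Since
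\[
2(1-\lambda)^{\lfloor i/j\rfloor}\le4(1-\lambda)^{(i+1)/j}\le4(1-\lambda/j)^{i+1},
\]
we may take $C_t=4$ and $\rho_t=1-\lambda/j$. Then $1/[(1-\bar\rho)\unu]\le4(\ob+1)/(\unpi^{2\ob}\unu^*)=\tilde O(\Dexpl(\delta))$.
\end{proof}

Part (a) implies~\eqref{eq:jl_gap}, because $\log(4k)\ge4$. Part (d) is the pair of algorithm-dependent and algorithm-independent bounds in~\cite[Theorem~3.5]{julan}. Part (c) improves the latter by replacing $2\ob$ with $\ob$ and $(\unu^*)^3$ with $\unu^*$. The saving arises because~\eqref{eq:gamma_opt} bounds hitting times directly, whereas a passage through mixing pays the factor $\unpi^{\ob}$ once for $\rho_t$ and again for $\nu_t$. Finally, the average in (b) is the value of drawing $t<k$ uniformly and then following $\pi_t$. This output has the stated accuracy for every regularizer.

\section{Failure of the last-iterate bound for general regularizers}\label{sec:counter}
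We now show that the restriction on $h$ in Theorem~\ref{thm:main}(a) cannot be dropped.

\begin{proposition}\label{prop:counter}
Fix $\delta\in(0,1)$. For every sufficiently large integer $k$, there are an $\epsilon=\Theta(k^{-1/2})$ and an MDP with one state, three actions, $\gamma\in(0,1)$ and a convex $\frac12$-Lipschitz regularizer with the following properties. Assumption~\ref{asmp} holds, the method of Section~\ref{sec:method} runs for $k$ iterations, and almost surely
\[
V^{\pi_k}-V^*\ge\frac1{24000\log(2k/\delta)} .
\]
\end{proposition}

The right side of~\eqref{eq:jl_gap} is $O(k^{-1/2}\log^2k)$ here, so~\eqref{eq:jl_gap} fails. In the example, a slightly suboptimal action becomes rare shortly before the run ends. Its estimate jumps to $H$ and its probability collapses. The regularizer penalizes the resulting policy, and too few iterations remain to correct it. The proof is in Appendix~\ref{sec:appendix}.

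The corresponding gap in~\cite{julan} is in the proof of Lemma~A.1. The bias condition of their Proposition~2.2 is assumed for the comparator $\pi^*$, but that proof uses it with an earlier iterate $\pi_l$ as comparator. For the present estimator, $\langle\beta_t(s),\pi_l(s)-\pi_t(s)\rangle$ need not be $O(\varsigma)$. This issue arises even when $h=0$, and in our proof it is resolved by~\eqref{eq:bias}.

\section{Conclusion}\label{sec:conclusion}
The tabular auto-exploration theorem follows from one three-point relation, one concentration bound and a hitting-time count. Its last-iterate part rests on the fact that the iterates have nonnegative regret against the final policy.

We leave two questions open. The first is whether a modified update restores the last-iterate bound for all convex regularizers at the same sample cost. The second is how far the comparison with the final policy simplifies the results of~\cite{julan} on function approximation, which we have not considered.

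\appendix
\section{Missing details from Section~\ref{sec:counter}}\label{sec:appendix}
\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We first take $\gamma=0$ and perturb it at the end. Then $H=1$ and $p=\frac12$. The method is deterministic: $\tQ_t(a)$ equals $1$ if $a$ is rare and $c(a)+h(\pi_t)$ otherwise. With $M_h=\frac12$, choose $\epsilon$ so that $200\oD G^2/\epsilon^2=k-\frac12$. Then $\epsilon$ and $\eta$ are both $\Theta(k^{-1/2})$, and $\unpi$ equals $\theta:=1/(1200\log(2k/\delta))$.

The function $\phi(x):=2x^{-1/2}-2(\frac{1-x}2)^{-1/2}$ is a decreasing bijection from $(0,\frac13]$ to $[0,\infty)$, and $\phi(x/2)\ge\sqrt2\,\phi(x)$. Put
\[
w:=\Big\lceil\frac1{\eta\theta}\Big\rceil=O(\sqrt k\log k),\qquad t_0:=k-w,\qquad g:=\frac{\phi(\theta)}{\eta(t_0-\frac12)}=O\Big(\sqrt{\frac{\log k}{k}}\Big).
\]
For large $k$ we have $\epsilon<1$, $t_0\ge2$, $g\le\frac12$ and $w\eta\theta\le2$. The actions are $0,1,2$, and
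\[
c:=(0,0,g),\qquad h(u):=\tfrac12\max\{\theta u_1-u_2,\,0\}.
\]
All costs lie in $[0,1]$. The policy $e_0$ has value $0$, so it is optimal and Assumption~\ref{asmp} holds. In terms of $y_t(a):=2\pi_t(a)^{-1/2}$, the optimality condition for the update gives
\begin{equation}\label{eq:kkt}
y_{t+1}-y_t=\eta f_t-\lambda_t,\qquad f_t:=\tQ_t+\tfrac{\sigma_t}2(0,\theta,-1),
\end{equation}
for some $\lambda_t\in\mathbb R$ and $\sigma_t\in[0,1]$. Conversely, since $h\ge0$, a policy that has $h=0$ and satisfies~\eqref{eq:kkt} with $\sigma_t=0$ is the next iterate.

\smallskip
\noindent\textbf{Step 1: Action 2 first becomes rare at time $t_0$.}
Let $x_t:=\phi^{-1}(\eta gt)$. The choice of $g$ gives $x_t>\theta$ for $t<t_0$. It also gives $\theta/2<x_{t_0}<\theta$, because $1<t_0/(t_0-\frac12)<\sqrt2$. We claim that $\pi_t=(\frac{1-x_t}2,\frac{1-x_t}2,x_t)$ for $t\le t_0$. All these vectors have $h=0$. For $t<t_0$ they have no rare action, so $\tQ_t=c$. They satisfy $y_t(1)=y_t(0)$ and $y_t(2)-y_t(0)=\eta gt$, hence~\eqref{eq:kkt} with $\sigma_t=0$. The claim follows by induction.

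\smallskip
\noindent\textbf{Step 2: Action 2 collapses while action 1 persists.}
We show by induction that, for $t_0\le t\le k$,
\begin{equation}\label{eq:phase2}
\pi_t(2)<\theta\qquad\text{and}\qquad0\le y_t(1)-y_t(0)\le(t-t_0)\eta\theta/2\le1 .
\end{equation}
Step 1 gives the case $t=t_0$. If~\eqref{eq:phase2} holds at $t$, then $\pi_t(0)\ge\frac13$, so $y_t(1)\le2\sqrt3+1$ and $\pi_t(1)>\frac15$. Only action 2 is rare, and
\[
f_t=\big(h(\pi_t),\ h(\pi_t)+\sigma_t\theta/2,\ 1-\sigma_t/2\big),\qquad0\le h(\pi_t)\le\theta/2 .
\]
Thus $0\le f_t(1)-f_t(0)\le\theta/2$, and $f_t(2)$ exceeds both other entries by at least $\frac14$. Some entry of $y_{t+1}-y_t$ is nonnegative, since both policies sum to one. Therefore $y_{t+1}(2)\ge y_t(2)$, and~\eqref{eq:phase2} holds at $t+1$.

Summing~\eqref{eq:kkt} over the last $w$ steps gives $y_k(2)\ge y_k(2)-y_k(0)\ge w\eta/4\ge1/(4\theta)$, that is, $\pi_k(2)\le64\theta^2$. Consequently,
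\[
V^{\pi_k}-V^*\ge h(\pi_k)\ge\tfrac12(\theta/5-64\theta^2)>\theta/20 .
\]

\noindent\textbf{Step 3: Positive discount factors.}
Keep $c$, $h$, $\epsilon$ and $\delta$ fixed, and let $\gamma\downarrow0$. The iteration count is $k$ for all small $\gamma$, and $p,\eta,\unpi$ converge to their values above. On every sample path, $\tQ_t(a)$ is within $\gamma H$ of $1$ if $a$ is rare, and within $\gamma H$ of $c(a)+h(\pi_t)$ otherwise. The update is continuous in its data, being the unique minimizer of a jointly continuous function on a compact set. Moreover, no $\pi_t(a)$ in Steps 1 and 2 equals the threshold $\theta$. By induction on $t\le k$, the iterates therefore converge to those for $\gamma=0$, uniformly over sample paths. For small $\gamma>0$ we still have $V^*=0$ and $V^{\pi_k}\ge h(\pi_k)>\theta/20$.
\end{proof}

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}
\bibitem{azar} M.~G. Azar, V.~G\'omez, and H.~J. Kappen. Dynamic policy programming. \emph{Journal of Machine Learning Research}, 13:3207--3245, 2012.
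\bibitem{barua} A.~Barua and S.~Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
\bibitem{chen} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.
\bibitem{gofer} E.~Gofer and Y.~Mansour. Lower bounds on individual sequence regret. \emph{Machine Learning}, 103(1):1--26, 2016.
\bibitem{guzman} C.~Guzm\'an, N.~A. Mehta, and A.~Mortazavi. Best-case lower bounds in online learning. \emph{Advances in Neural Information Processing Systems}, 34, 2021.
\bibitem{hamza} I.~Hamza and Z.~Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.
\bibitem{hu} Y.~Hu, Z.~Ji, and M.~Telgarsky. Actor-critic is implicitly biased towards high entropy optimal policies. In \emph{International Conference on Learning Representations}, 2022.
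\bibitem{jain} P.~Jain, D.~M. Nagaraj, and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. \emph{SIAM Journal on Optimization}, 31(2):1108--1130, 2021.
\bibitem{julan} C.~Ju and G.~Lan. Auto-exploration for online reinforcement learning. arXiv:2512.06244, 2025. Numbering follows the version with numerical experiments in Section~5.
\bibitem{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{International Conference on Machine Learning}, pages 267--274, 2002.
\bibitem{lan} G.~Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. \emph{Mathematical Programming}, 198(1):1059--1106, 2023.
\bibitem{liwei} W.~Li, H.~Chen, J.~Liu, and K.~Wei. Policy mirror descent with temporal difference learning: Sample complexity under online Markov data. arXiv:2512.24056, 2025.
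\bibitem{lilan} Y.~Li and G.~Lan. Policy mirror descent inherently explores action space. \emph{SIAM Journal on Optimization}, 35(1):116--156, 2025.
\bibitem{mcdiarmid} C.~McDiarmid. Concentration. In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, pages 195--248. Springer, 1998.
\bibitem{meyn} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.
\bibitem{nanda} P.~Nanda and Z.~Chen. A minimal-assumption analysis of Q-learning with time-varying policies. \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 10(2):1--43, 2026.
\bibitem{puterman} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. John Wiley \& Sons, 2014.
\bibitem{vieillard} N.~Vieillard, T.~Kozuno, B.~Scherrer, O.~Pietquin, R.~Munos, and M.~Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. \emph{Advances in Neural Information Processing Systems}, 33, 2020.
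\end{thebibliography}
}

\end{document}
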